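\documentclass[11pt]{article}
\usepackage{geometry,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\OP}{O_{\mathbb{P}}}

\title{Rates for nearest neighbor and fused lasso graphon estimation\\ via an explicit flow and the pigeonhole principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of \cite{mpc} for graphon estimators that order the nodes by the nearest neighbor algorithm and then apply the 2D fused lasso. The original argument rests on a spectral estimate for the grid and on an approximation theorem for the traveling salesman problem. We replace the first by summation by parts against an explicit flow, and the second by one use of the pigeonhole principle. Hoeffding's inequality is the only result we quote. The proof also saves a factor of $\log n$ in the main theorem, on extensions of piecewise H\"older classes, and removes a monotonicity hypothesis from the companion theorem on bounded variation.
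\end{abstract}

\section{Introduction}

Consider a network with nodes $1,\ldots,n$ whose adjacency matrix $A$ is generated by
\begin{equation}
\label{eqn:model}
\begin{array}{ll}
\xi_1,\ldots,\xi_n \ \text{independent and uniform on } [0,1], & \\[2pt]
\theta^*_{u,v}=f_0(\xi_u,\xi_v), & u\neq v,\\[2pt]
A_{u,v}=A_{v,u}\sim \text{Bernoulli}(\theta^*_{u,v}), & u<v,\\[2pt]
A_{u,u}=\theta^*_{u,u}=0, &
\end{array}
\end{equation}
the edges being independent given $\xi$. The graphon $f_0:[0,1]^2\to[0,1]$ is measurable and symmetric, and it may vary with $n$. The task is to recover $\theta^*$ from $A$.

\cite{mpc} proposed a two-step method for this task. The nodes are first arranged along a path by the nearest neighbor (NN) algorithm, and the rearranged matrix is then denoised as an image by the fused lasso. The method is called NN-FL when the distance between nodes is built from inner products, and SAS-FL when it is built from degrees. Their main theorem gives the rate of NN-FL, and a second theorem gives the rate of SAS-FL.

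Our aim is to derive both theorems from first principles. Two things must be shown: the error of the fused lasso is controlled by the total variation of the rearranged $\theta^*$, and the NN path makes this variation small. For the first, we write the noise as the divergence of a flow that is given by a formula and has size $O(\log n)$ on every edge of the grid. For the second, we use that among $k+1$ points of $[0,S]$, two are within $S/k$ of each other.

\subsection{Summary of results}

With the single choice $\lambda=3\log n$ of the tuning parameter, we prove the following.
\begin{enumerate}
\item Under the hypotheses of Theorem 1 in \cite{mpc}, the mean squared error of NN-FL is $\OP(n^{-\alpha/2}\log^{1+\alpha/2}n)$. The bound given there is $\OP(n^{-\alpha/2}\log^{2+\alpha/2}n)$.
\item The mean squared error of SAS-FL is $\OP(n^{-1/2}\log^{3/2}n)$, as in their Theorem 2, even when their assumption of a piecewise monotone degree function is dropped.
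\end{enumerate}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|_F$ is the Frobenius norm. The first $m$ columns of $A$ form the matrix $A_{\cdot,[m]}$. To each node $u$ we attach the function $f_u=f_0(\xi_u,\cdot)$. For functions on $[0,1]$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. The degree function is $g(x)=\int_0^1f_0(x,t)\,dt$. For $\beta\in\mathbb{R}^{N\times N}$, we let $\TV(\beta)$ be the sum of $|\beta_x-\beta_{x'}|$ over the edges $\{x,x'\}$ of the square grid on $[N]^2$.

\subsection{Previous work}

Ordering the nodes and then penalizing total variation goes back to \cite{chan}, who sorted by degree. The inner product distance is due to \cite{zlz}, and so is the device, used in (\ref{eqn:lower}) below, of bounding an $L^2$ distance through inner products with nearby nodes. \cite{wei} study a related estimator built on a $K$-nearest neighbor graph.

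The only earlier proof of the two theorems that we know is the one in \cite{mpc}, and we keep its division into a denoising bound and a bound on total variation. Its denoising bound is adapted from \cite{hr}. The difficult part is their Proposition 4, which estimates the pseudoinverse of the incidence matrix through the eigenvalues and eigenvectors of the grid Laplacian. The same authors give a second route through Haar wavelets, which costs a logarithm. More recently, for Gaussian noise, \cite{tzhang} has obtained sharp control of the noise from a lattice animal estimate of Ding and Wirth. We need none of these tools.

The pseudoinverse routes the noise along electrical flows, but any flow of logarithmic energy will do. We take the flow generated by P\'olya's urn, a known tool for bounding effective resistances in lattices; see \cite{lp}. Flows have been used for other problems involving total variation, for instance by \cite{jung}. The passage from a bound on the noise to a bound on the error is the usual basic inequality, as in \cite{wang}.

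For the ordering step, \cite{mpc} invoke the theorem of \cite{rsl} that an NN tour is within a logarithmic factor of the optimum. We use only the observation from which that theorem starts, namely that long steps of the tour leave from well separated points; see also \cite{fp}. Applying it directly to the squared distance is what avoids the logarithm. In the second theorem, it also replaces the original comparison of three different rankings of the nodes.

\section{General approach}

This section recalls the estimators of \cite{mpc}.

\subsection{Nearest neighbor construction}

Let $U$ be a set of $N$ nodes and let $d:U\times U\to[0,\infty)$. An ordering $\hat\tau(1),\ldots,\hat\tau(N)$ of $U$ is an \emph{NN path} for $d$ if
\[
d(\hat\tau(i),\hat\tau(i+1))\,\le\, d(\hat\tau(i),\hat\tau(j))\qquad\text{for all } i<j .
\]
The pairs $(u,v)=(\hat\tau(i),\hat\tau(i+1))$ are the \emph{steps} of the path. Such a step \emph{starts} at $u$ and has \emph{length} $d(u,v)$. We do not require the triangle inequality. Composing $d$ with a strictly increasing function leaves its NN paths unchanged.

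\subsection{Class of estimators}
\label{sec:class}

Fix $m\in[n]$ with $m\asymp n$, and put $U=[n]\setminus[m]$ and $N=n-m$. To exclude trivial cases we take $N\ge2$, so that $n\geq 3$. A distance $\hat d$ on $U$ is computed from $A_{\cdot,[m]}$, and $\hat\tau$ is an NN path for $\hat d$. The first node and the breaking of ties may depend on $A_{\cdot,[m]}$ and on independent randomization. For $i,j\in[N]$, let
\[
y_{i,j}=A_{\hat\tau(i),\hat\tau(j)},\qquad \beta^*_{i,j}=\theta^*_{\hat\tau(i),\hat\tau(j)} .
\]
The estimator is $\hat\theta_{\hat\tau(i),\hat\tau(j)}=\hat\beta_{i,j}$, where
\begin{equation}
\label{eqn:estimator}
\hat\beta\,=\,\underset{\beta\in\mathbb{R}^{N\times N}}{\arg\min}\ \ \frac12\|y-\beta\|_F^2+\lambda\,\TV(\beta).
\end{equation}
As in the original theorems, its error is measured by
\[
\MSE\,=\,\frac1{n^2}\sum_{i,j\in[N],\ i<j}\left(\hat\theta_{\hat\tau(i),\hat\tau(j)}-\theta^*_{\hat\tau(i),\hat\tau(j)}\right)^2 .
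\]

\subsection{Choices of metric $\hat d$}

The NN-FL estimator uses the inner product distance
\[
\hat d_I(u,v)\,=\,\max_{p\in[m]}\ \bigg|\frac1n\sum_{l=1}^m(A_{u,l}-A_{v,l})A_{p,l}\bigg|^{1/2}.
\]
The SAS-FL estimator uses the degree distance
\[
\hat d_1(u,v)=|\hat g_u-\hat g_v|,\qquad \hat g_u=\frac1m\sum_{l=1}^mA_{u,l}.
\]
Sorting the nodes by $\hat g_u$ gives one NN path for $\hat d_1$. Our analysis covers the other NN paths as well.

\section{Analysis of the NN-FL estimator on extensions of piecewise H\"older classes}

Fix $\alpha\in(0,1/2]$. The next two conditions are Assumptions 1 and 2 of \cite{mpc}, where they are introduced to relax piecewise H\"older continuity with exponent $\alpha$. Each is stated there once for each argument of $f_0$. The two versions coincide by the symmetry of $f_0$, which is also assumed throughout the original proofs.

\begin{assumption}
\label{as1}
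For some constant $c_1>0$, with probability tending to one,
\[
R\,:=\,\max_{u\in U}\,\min_{p\in[m]}\|f_u-f_p\|_1\,\le\, c_1\left(\frac{\log n}{n}\right)^{\alpha}.
\]
\end{assumption}

\begin{assumption}
\label{as2}
Some ordering $\tau^*$ of $U$, possibly random, satisfies
\[
S\,:=\,\sum_{i=1}^{N-1}\|f_{\tau^*(i)}-f_{\tau^*(i+1)}\|_1\,=\,\OP\left(n^{1-\alpha}\log^\alpha n\right).
\]
\end{assumption}

We can now state the main result.

\begin{theorem}
\label{thm:nn}
Under Assumptions \ref{as1} and \ref{as2}, the estimator (\ref{eqn:estimator}) with $\hat d=\hat d_I$ and $\lambda=3\log n$ satisfies
\[
\MSE\,=\,\OP\left(\frac{\log^{1+\alpha/2}n}{n^{\alpha/2}}\right).
\]
\end{theorem}

This implies Theorem 1 of \cite{mpc}, with one factor of $\log n$ to spare.

\section{Analysis of the SAS-FL estimator on BV functions}

For graphons of bounded variation (BV) we keep the first and third parts of Assumption 3 in \cite{mpc}. Its second part, that $g$ is piecewise monotone, is omitted.

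\begin{assumption}
\label{as3}
There are constants $L,C>0$ with the following properties.
\begin{enumerate}
\item $L|x-x'|\le|g(x)-g(x')|$ for all $x,x'\in[0,1]$.
\item $\sum_{j}|f_0(a_j,t)-f_0(a_{j+1},t)|\le C$ for every $t\in[0,1]$ and every finite increasing sequence $(a_j)$ in $[0,1]$.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:sas}
Under Assumption \ref{as3}, the estimator (\ref{eqn:estimator}) with $\hat d=\hat d_1$ and $\lambda=3\log n$ satisfies
\[
\MSE\,=\,\OP\left(\frac{\log^{3/2}n}{\sqrt n}\right).
\]
\end{theorem}

\section{Conclusion}

The rates of NN-FL and SAS-FL follow from the same three elementary lemmas, with an explicit tuning parameter that does not depend on the smoothness of the graphon. The sample splitting of Section \ref{sec:class} remains essential to our argument, since it lets us fix the ordering before looking at the noise. We have not addressed the version without splitting, or the optimality of the rates.

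\appendix
\section{Proofs}

Throughout, $\lambda=3\log n$, and we set
\[
\eta=4\sqrt{\frac{\log n}{m}}\,\asymp\,\sqrt{\frac{\log n}{n}},\qquad\qquad
T=\sum_{\text{steps }(u,v)\text{ of }\hat\tau}\ \ \sum_{l=1}^n|\theta^*_{u,l}-\theta^*_{v,l}| .
\]

\subsection{Important lemmas}

We quote one result, Theorem 2 of \cite{hoeffding}, in the following form. If $Z_1,\ldots,Z_q$ are independent with values in $[0,1]$, and the real numbers $a_i$ satisfy $\sum_ia_i^2\le\sigma^2$, then for $t>0$
\begin{equation}
\label{eqn:hoeffding}
\mathbb{P}\bigg(\Big|\sum_{i=1}^qa_i(Z_i-\mathbb{E}Z_i)\Big|>t\bigg)\,\le\,2e^{-2t^2/\sigma^2}.
\end{equation}

The first lemma reduces both theorems to a bound on $T$.

\begin{lemma}
\label{lem:denoise}
With probability at least $1-4/n$, we have $\MSE\le 24\,(T+n)\,n^{-2}\log n$.
\end{lemma}

\begin{proof}
Condition on $\xi$, on $A_{\cdot,[m]}$ and on any randomization in the path. This fixes $\hat\tau$ and $\beta^*$. The matrix $\varepsilon=y-\beta^*$ is then symmetric with zero diagonal, and its entries above the diagonal are independent centered Bernoulli variables. Put $h=\hat\beta-\beta^*$. Truncating the entries of $\beta$ to $[0,1]$ increases neither term in (\ref{eqn:estimator}), so the unique minimizer has entries in $[0,1]$, and $|h|\le1$ entrywise. We extend $\varepsilon$ and $h$ by zero to $\mathbb{Z}^2$, whose coordinate vectors are denoted by $e_1,e_2$.

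\emph{The flow.} For $j\in\{1,2\}$ and $z\in\mathbb{Z}^2$ in the quadrant $z_1,z_2\ge0$, define
\[
w_j(z)=\frac{z_j+1}{(k+1)(k+2)},\qquad k=z_1+z_2,
\]
and let $w_j=0$ outside the quadrant. Inside it, $\sum_jw_j(z)=1/(k+1)$. If also $k\ge1$, then $\sum_jw_j(z-e_j)=(z_1+z_2)/(k(k+1))=1/(k+1)$. Hence $\sum_j[w_j(z)-w_j(z-e_j)]$ equals $1$ at $z=0$ and vanishes on the rest of $\mathbb{Z}^2$. It follows that
\begin{equation}
\label{eqn:div}
\varepsilon_z=\sum_{j=1}^2\left[W_j(z)-W_j(z-e_j)\right],\qquad\text{where}\quad W_j(z)=\sum_{x\in[N]^2}w_j(z-x)\,\varepsilon_x .
\end{equation}

\emph{Its size.} The quadrant has $k+1$ points with coordinate sum $k$, and $0\le w_j\le1/(k+1)$ at each of them. So for $z\in\{0,\ldots,N\}^2$,
\[
\sum_{x\in[N]^2}w_j(z-x)^2\,\le\,\sum_{k=0}^{2N-2}\frac1{k+1}\,\le\,1+\log(2n)\,\le\,3\log n .
\]
Merging the terms $x=(x_1,x_2)$ and $x=(x_2,x_1)$ of $W_j(z)$ makes its summands independent, and at most doubles the sum of the squared coefficients. Thus (\ref{eqn:hoeffding}), with $\sigma^2=6\log n$, gives $\mathbb{P}(|W_j(z)|>\lambda)\le2n^{-3}$. There are $2(N+1)^2\le2n^2$ such pairs $(j,z)$, so with probability at least $1-4/n$ all of them satisfy $|W_j(z)|\le\lambda$.

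\emph{The error.} On this event, (\ref{eqn:div}) and summation by parts give
\[
\sum_z\varepsilon_zh_z\,=\,\sum_{j=1}^2\ \sum_{z\in\{0,\ldots,N\}^2}W_j(z)\,(h_z-h_{z+e_j})\,\le\,\lambda\left[\TV(\hat\beta)+\TV(\beta^*)+4N\right],
\]
where the last term accounts for the $4N$ edges that leave $[N]^2$. Comparing the objective in (\ref{eqn:estimator}) at $\hat\beta$ and at $\beta^*$, we obtain
\[
\tfrac12\|h\|_F^2\,\le\,\sum_z\varepsilon_zh_z+\lambda\TV(\beta^*)-\lambda\TV(\hat\beta)\,\le\,2\lambda\TV(\beta^*)+4\lambda N .
\]
Since $\beta^*$ is symmetric, $\TV(\beta^*)\le2T$. Therefore $n^2\,\MSE\le\|h\|_F^2\le8\lambda(T+n)$.
\end{proof}

The second lemma is all that we need to know about the NN algorithm.

\begin{lemma}
\label{lem:path}
Suppose that there are numbers $b\ge0$ and $s_u\in[0,\ell]$ such that $d(u,v)\le|s_u-s_v|+b$ for all $u,v\in U$. Then for $k\in[N-1]$, the $k$-th longest step of any NN path for $d$ has length at most $\ell/k+b$.
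\end{lemma}

\begin{proof}
Take the starting nodes of the $k$ longest steps, together with the last node of the path. Two of these $k+1$ nodes satisfy $|s_u-s_v|\le\ell/k$; say that $u$ is visited before $v$. Then $u$ starts one of the $k$ longest steps. Since $v$ was still available, that step has length at most $d(u,v)\le\ell/k+b$.
\end{proof}

The third lemma compares four averages with their means. Parts (a) and (b) serve Theorem \ref{thm:nn}, and parts (c) and (d) serve Theorem \ref{thm:sas}.

\begin{lemma}
\label{lem:averages}
Let $r>0$ be nonrandom. With probability at least $1-1/n$, for all distinct $u,v\in[n]$:
\begin{enumerate}
\item[(a)] $\big|m^{-1}\sum_{l=1}^mA_{u,l}A_{v,l}-\langle f_u,f_v\rangle\big|\le\eta$;
\item[(b)] $n^{-1}\sum_{l=1}^n|\theta^*_{u,l}-\theta^*_{v,l}|\le\|f_u-f_v\|_1+\eta$;
\item[(c)] $|\hat g_u-g(\xi_u)|\le\eta$;
\item[(d)] $n^{-1}\sum_{l=1}^n\mathbf{1}\{|\xi_l-\xi_u|\le r\}\le2r+\eta$.
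\end{enumerate}
\end{lemma}

\begin{proof}
Each part concerns an average of $q\in\{m,n\}$ terms with values in $[0,1]$. Given $(\xi_u,\xi_v)$, the triples $(\xi_l,A_{u,l},A_{v,l})$ with $l\notin\{u,v\}$ are i.i.d., and hence so are the corresponding terms. Their mean $\mu$ is, respectively, $\langle f_u,f_v\rangle$, $\|f_u-f_v\|_1$, $g(\xi_u)$, and at most $2r$. By (\ref{eqn:hoeffding}), the sum of their deviations from $\mu$ exceeds $q\eta/2$ in absolute value with probability at most $2e^{-q\eta^2/2}\le2n^{-8}$. The terms with $l\in\{u,v\}$ change this sum by at most $2\le q\eta/2$. A union bound over at most $4n^2$ averages finishes the proof.
\end{proof}

In the two proofs below, which do not depend on each other, we work on the event where the conclusions of Lemmas \ref{lem:denoise} and \ref{lem:averages} hold. It has probability at least $1-5/n$.

\subsection{Proof of Theorem \ref{thm:sas}}

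Take $r=3\eta/L$. Call a step long if its length exceeds $\eta$, and short otherwise. Lemma \ref{lem:path}, with $s_u=\hat g_u$, $\ell=1$ and $b=0$, shows that fewer than $1/\eta$ steps are long. For a short step $(u,v)$, part (c) gives $|g(\xi_u)-g(\xi_v)|\le3\eta$, so $|\xi_u-\xi_v|\le r$ by Assumption \ref{as3}.

Let $a_1<\cdots<a_N$ be the values $\xi_u$, $u\in U$, which are almost surely distinct. If the gap $[a_j,a_{j+1}]$ lies between $\xi_u$ and $\xi_v$ for a short step $(u,v)$, then $|\xi_u-a_j|\le r$. Different steps start at different nodes, so by (d) each gap is crossed by at most $n(2r+\eta)$ short steps. Splitting every short step into the gaps it crosses, we get for each $l\in[n]$
\[
\sum_{\text{short }(u,v)}|f_0(\xi_u,\xi_l)-f_0(\xi_v,\xi_l)|\,\le\, n(2r+\eta)\sum_{j=1}^{N-1}|f_0(a_j,\xi_l)-f_0(a_{j+1},\xi_l)|\,\le\, Cn(2r+\eta).
\]
For the long steps, and for the at most two steps with $l\in\{u,v\}$, we bound $|\theta^*_{u,l}-\theta^*_{v,l}|$ by $1$. Summing over $l$ gives
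\[
\frac{T}{n^2}\,\le\, C(2r+\eta)+\frac1{n\eta}+\frac2n\,=\,O\bigg(\sqrt{\frac{\log n}{n}}\bigg),
\]
and Lemma \ref{lem:denoise} yields the theorem. \qed

\subsection{Proof of Theorem \ref{thm:nn}}

The ordering $\hat\tau$ is also an NN path for $d=(n/m)\,\hat d_I^{\,2}$. Since $U$ and $[m]$ are disjoint, part (a) of Lemma \ref{lem:averages} gives
\begin{equation}
\label{eqn:compare}
\Big|\,d(u,v)-\max_{p\in[m]}|\langle f_u-f_v,f_p\rangle|\,\Big|\,\le\,2\eta,\qquad u,v\in U .
\end{equation}
Place the nodes in $[0,S]$ according to their distance along $\tau^*$, that is,
\[
s_{\tau^*(i)}=\sum_{j<i}\|f_{\tau^*(j)}-f_{\tau^*(j+1)}\|_1 .
\]
By (\ref{eqn:compare}), the bound $0\le f_p\le1$ and the triangle inequality,
\[
d(u,v)\,\le\,\|f_u-f_v\|_1+2\eta\,\le\,|s_u-s_v|+2\eta .
\]
By Lemma \ref{lem:path}, the $k$-th longest step $(u,v)$ of $\hat\tau$ therefore has $d(u,v)\le S/k+2\eta$.

In the other direction, each of $f_u$ and $f_v$ is within $R$ in $L^1$ of some $f_p$ with $p\in[m]$. As $|f_u-f_v|\le1$, it follows from (\ref{eqn:compare}) that
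\begin{equation}
\label{eqn:lower}
\|f_u-f_v\|_1^2\,\le\,\|f_u-f_v\|_2^2\,=\,\langle f_u-f_v,f_u\rangle-\langle f_u-f_v,f_v\rangle\,\le\,2\left[d(u,v)+2\eta+R\right].
\end{equation}
So the $k$-th longest step satisfies $\|f_u-f_v\|_1\le\sqrt{2S/k}+\sqrt{8\eta+2R}$. Summing over $k$, and using part (b) together with $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, we arrive at
\[
\frac{T}{n^2}\,\le\,\sqrt{\frac{8S}{n}}+\sqrt{8\eta+2R}+\eta .
\]
By Assumptions \ref{as1} and \ref{as2}, and because $\alpha\le1/2$, each of $R$, $S/n$ and $\eta$ is $\OP((\log n/n)^\alpha)$. Hence $T/n^2=\OP((\log n/n)^{\alpha/2})$, and Lemma \ref{lem:denoise} yields the theorem. \qed

\end{document}
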